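# Autoregressive errors in nonlinear additive models: smoothness thresholds and a jump in the efficiency bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an additive time series regression with a periodic component, a Lipschitz trend, geometrically mixing covariates and AR($p$) errors. Vogt and Walsh (2019) proved asymptotic normality of estimators of the AR parameters when the component functions have Lipschitz second derivatives. We let the covariate components be Hölder of order $s$ and the dependence structure be Hölder of order $\beta$, where order zero imposes no smoothness. We construct $\sqrt T$-consistent, asymptotically normal estimators when $s+\beta>1/2$, and when $2s+\beta>1/2$ if the covariates are exogenous. In particular, for $\beta>1/2$ the covariate components may be arbitrary bounded functions. Uniform $\sqrt T$-consistency is impossible if the respective inequality is reversed, in the first case for $p\ge2$. For Gaussian errors independent of covariates with bounded pairwise densities, we find the exact local minimax bound. It is the oracle bound for $s>1/4$, and an explicit larger one for $0<s<1/4$ and $2s+\beta>1/2$.

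**KEYWORDS:** correlated errors, cross-fitting, minimax lower bound, semiparametric

## 1 | INTRODUCTION

A time series with seasonality, a trend and explanatory variables is often described by the model

$$Y_{t,T}=m_\theta(t)+m_0\Big(\frac tT\Big)+\sum_{j=1}^d m_j(X_t^j)+\varepsilon_t,\qquad t=1,\dots,T,\tag{1}$$

where $m_\theta$ is periodic and $\{\varepsilon_t\}$ is an AR($p$) process. The AR parameters $\phi^*$ are needed for forecasting, prewhitening and inference on the trend. We ask how much regularity of $m_1,\dots,m_d$ is needed to estimate them.

For a pure trend model, Truong (1991), Hall and van Keilegom (2003) and Shao and Yang (2011) estimated $\phi^*$ as accurately as an oracle who observes the errors. Truong and Stone (1994), Schick (1994) and Lin, Pourahmadi, and Schick (1999) did so for covariates independent of the errors. Linton and Mammen (2008), Liu, Chen, and Yao (2010) and Lei, Xia, and Qin (2016) fitted smooth regression functions jointly with the error dynamics. The closest work is Vogt and Walsh (2019), who introduced (1) and allowed dependence between covariates and errors. Their central result, Theorem 4, gives asymptotic normality for an estimator based on undersmoothed backfitting. It requires Lipschitz second derivatives and a differentiable design density. Its variance is defined through an implicit expansion, and the authors leave general confidence intervals open.

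Work on independent data suggests a barrier. The error variance is estimable at the parametric rate only if a univariate regression function has Hölder smoothness at least $1/4$ (Wang, Brown, Cai, & Levine, 2008; Shen, Gao, Witten, & Han, 2020; Aronow & Lopatto, 2026). Estimators of conditional covariances need two smoothness indices to add up to $1/2$ (Robins, Tchetgen Tchetgen, Li, & van der Vaart, 2009).

We show that the AR parameters can be estimated at the parametric rate below $1/4$. The part of $m_j(X_t^j)$ that is too rough to be learned behaves like white noise. It biases the autocovariance at lag zero but hardly affects the other lags. At $s=1/4$ the efficiency bound therefore jumps, while the rate stays the same. Let $s$ be the smoothness of $m_1,\dots,m_d$ and $\beta$ that of the dependence structure. Under the mixing, moment and density conditions of Section 4, we obtain the following picture.

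| Goal | Attained if | Impossible if |
|---|---|---|
| Rate $\sqrt T$, general dependence | $s+\beta>1/2$ | $s+\beta<1/2$ and $p\ge2$ |
| Rate $\sqrt T$, exogenous covariates | $2s+\beta>1/2$ | $2s+\beta<1/2$ |
| Oracle variance, Gaussian errors independent of the covariates | $s>1/4$ | $s<1/4$ |

Impossibility is meant in the minimax sense. The assumptions of Vogt and Walsh imply ours with $s=1$ and $\beta=0$. Our limit variances are explicit, and we give valid confidence intervals.

The model is described in Section 2 and the estimators in Section 3. They use three existing ideas: double cross-fitting (Newey & Robins, 2018), bias reduction by a Neumann series with independent factors (Mukherjee, Newey, & Robins, 2017), and Yule–Walker equations for an autoregression observed with noise (Walker, 1960; Pagano, 1974). Section 4 states the results, and Section 5 lists what remains open. The proofs are in the appendices.

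## 2 | MODEL

We observe $(Y_{t,T},X_t)$, $t=1,\dots,T$, from (1), with $X_t=(X_t^1,\dots,X_t^d)\in[0,1]^d$. The period $\theta$ and the order $p$ are known. Write $m(x)=\sum_{j=1}^d m_j(x_j)$. We normalize $\mathbb E\,m_j(X_t^j)=0$, constants being absorbed into $m_\theta$. As in Vogt and Walsh (2019), the errors satisfy

$$\varepsilon_t=\sum_{i=1}^p\phi_i^*\varepsilon_{t-i}+\eta_t,\qquad \mathbb E[\varepsilon_t\mid X_t]=0,\qquad \mathbb E[\eta_t\mid X_t,X_{t-1},\dots,\varepsilon_{t-1},\varepsilon_{t-2},\dots]=0 .$$

Put $a_0=1$, $a_i=-\phi_i^*$, $\sigma^2=\mathbb E\eta_t^2$, $\gamma(k)=\mathbb E\varepsilon_t\varepsilon_{t-k}$ and $\Gamma_r=(\gamma(i-j))_{i,j\le r}$.

Past errors may influence the covariates. To measure this feedback, let $g_k$ be the projection of $\mathbb E[\varepsilon_{t-k}\mid X_t=\cdot\,]$ onto the additive functions in $L^2(P_X)$, where $P_X$ is the law of $X_t$. We call the model *exogenous up to lag $r$* if $\mathbb E[\varepsilon_{t-k}\mid X_t]=0$ for $|k|\le r$. Then $g_k=0$ for these $k$.

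## 3 | ESTIMATION PROCEDURE

The procedure has three steps. Its tuning parameters do not depend on $s$ or $\beta$:

$$\lambda=\lceil\log T\rceil^{-1},\qquad L=\lceil\log T\rceil^3,\qquad M=2L+1,\qquad J=\lceil Te^{-\sqrt{\log T}}\rceil .$$

If $T$ is too small for the construction, or a required inverse does not exist, the estimators are set to zero.

### 3.1 | Estimation of $m_\theta+m_0$

Form $S=M\lceil T^{0.28}/M\rceil$ consecutive segments of length $\lfloor T/S\rfloor$. Each consists, in this order, of a *calibration stretch* of length $\theta\lceil T^{0.7}\rceil$, a gap, a *main stretch*, and another gap. Both gaps have length $\lceil\sqrt T\rceil$.

For $t$ in a given segment, let $\tilde Y_t$ be $Y_{t,T}$ minus the mean of those $Y_{u,T}$ in its calibration stretch with $u\equiv t \pmod\theta$. Group the main stretches into $M$ folds $I_1,\dots,I_M$ of equal size $n$. Note that $Mn/T\to1$.

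### 3.2 | Estimation of $m$

Divide $[0,1]$ into $J$ equal cells, and write $x_j\sim y_j$ if the two points share a cell. Let $K(x,y)=J\sum_{j=1}^d1\{x_j\sim y_j\}$. Given folds $i_1,\dots,i_L$, start from $f_0=0$ and compute

$$f_l(x)=f_{l-1}(x)+\frac\lambda n\sum_{t\in I_{i_l}}K(x,X_t)\{\tilde Y_t-f_{l-1}(X_t)\},\qquad l=1,\dots,L.\tag{2}$$

This is a damped backfitting iteration that uses fresh data in each step. Let $\hat m_i^\pm$ be the output $f_L$ for the folds $i_l=i\pm l$, taken modulo $M$. The two runs and the fold $I_i$ use disjoint main stretches.

### 3.3 | Estimation of the AR parameters

For $0\le k\le2p$, define

$$\hat\gamma(k)=\hat\gamma(-k)=\frac1{Mn}\sum_{i=1}^M\sum_{t\in I_i}\{\tilde Y_t-\hat m_i^+(X_t)\}\{\tilde Y_{t-k}-\hat m_i^-(X_{t-k})\}.$$

Our first estimator $\hat\phi$ solves the Yule–Walker equations $\hat\gamma(i)=\sum_{k=1}^p\phi_k\hat\gamma(i-k)$, $i=1,\dots,p$.

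The second estimator discards $\hat\gamma(0)$. Let $\hat\gamma_v$ be $\hat\gamma$ with its value at zero replaced by $v$, and put

$$\Psi_i(\phi,v)=\hat\gamma_v(i)-\sum_{k=1}^p\phi_k\hat\gamma_v(i-k),\qquad i=1,\dots,2p.$$

The equations $\Psi_{p+1}=\dots=\Psi_{2p}=0$ do not involve $v$ and determine $\check\phi$. The equation $\Psi_p=0$ then determines $\check v$. Let $\hat\Gamma=(\hat\gamma_{\check v}(i-j))_{i,j\le2p}$. Let $\hat D$ consist of the first $p$ columns of $\hat\Gamma$ and the column $(\check\phi^\top,0,\dots,0)^\top$. We set

$$\bar\phi=\check\phi+\hat A\,\Psi(\check\phi,\check v),\tag{3}$$

where $\hat A$ consists of the first $p$ rows of $(\hat D^\top\hat\Gamma^{-1}\hat D)^{-1}\hat D^\top\hat\Gamma^{-1}$. The matrices $D$ and $A$ are defined in the same way from $\Gamma_{2p}$ and $\phi^*$.

## 4 | ASYMPTOTICS

### 4.1 | Assumptions

Fix $C_0>1$, $\rho>4$ and $s,\beta\in[0,1]$. Let $\mathcal H^s$ denote the measurable functions bounded by $C_0$ that, if $s>0$, also satisfy $|f(x)-f(y)|\le C_0|x-y|^s$. Let $\Phi$ be a compact set of causal AR parameters with $\phi_p\ne0$ and with nonempty interior.

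- **(H1)** $\{(X_t,\varepsilon_t)\}$ is strictly stationary and strongly mixing with $\alpha(k)\le C_0e^{-k/C_0}$.
- **(H2)** $X_t$ has a density on $[0,1]^d$ with values in $[1/C_0,C_0]$.
- **(H3)** $\phi^*\in\Phi$, $\sigma^2\ge1/C_0$, $\mathbb E|\varepsilon_t|^\rho\le C_0$ and $\mathbb E[\varepsilon_t^2\mid X_t]\le C_0$.
- **(H4)** $m_0$ is Lipschitz with constant $C_0$, and $m_1,\dots,m_d\in\mathcal H^s$.
- **(H5)** If $\beta>0$, then for $|k|\le2p$ the function $g_k$ is a sum of $d$ univariate functions in $\mathcal H^\beta$. Moreover, for $(j,0)\ne(l,k)$, the joint density of $(X_t^j,X_{t-k}^l)$ divided by the product of its marginals belongs to $\mathcal H^\beta$.

Condition (H5) is void for $\beta=0$. The design density need not be continuous. We write $\mathcal P(s,\beta)$ for the class of models satisfying (H1)–(H5), and $\mathcal P_0(s,\beta)$ for those that are also exogenous up to lag $2p$.

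### 4.2 | Asymptotics for $\hat\gamma$

Put $\zeta_t(k)=\varepsilon_t\varepsilon_{t-k}-\gamma(k)-\varepsilon_t(g_k+g_{-k})(X_t)$.

**Theorem 1.** *Under (H1)–(H5), for $0\le k\le2p$,*

$$\hat\gamma(k)-\gamma(k)=\frac1T\sum_{t=1}^T\zeta_t(k)+b_T(k)+R_T(k).$$

*The bias is deterministic, with $|b_T(0)|\le CJ^{-2s}$. For $k\ge1$ we have $|b_T(k)|\le CJ^{-s-\beta}$, which improves to $CJ^{-2s-\beta}$ if $g_k+g_{-k}=0$.*

*The remainder is $O_p(T^{-1/2})$ uniformly over $\mathcal P(s,\beta)$. It is $o_p(T^{-1/2})$ in each model, uniformly in $m_\theta$ and $m_0$. If $s>0$, it is $o_p(T^{-1/2})$ uniformly over $\mathcal P_0(s,\beta)$.*

### 4.3 | Asymptotics for the AR parameter estimators

Let $U_t\in\mathbb R^{2p}$ have the entries

$$U_{t,i}=\eta_t\varepsilon_{t-i}-\varepsilon_t\sum_{k=0}^pa_k\,g_{i-k}(X_t).$$

Let $\Lambda=\sum_{l\in\mathbb Z}\mathbb EU_0U_l^\top$, and let $\Lambda_p$ be its upper left $p\times p$ block. Our main result is the following.

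**Theorem 2.** *Let (H1)–(H5) hold.*

*(a) Suppose that $s>1/4$, and that either $s+\beta>1/2$ or the model is exogenous up to lag $p$. Then*

$$\sqrt T(\hat\phi-\phi^*)\xrightarrow{d}N(0,\Gamma_p^{-1}\Lambda_p\Gamma_p^{-1}).$$

*(b) Suppose that $s+\beta>1/2$, or that $2s+\beta>1/2$ and the model is exogenous up to lag $2p$. Then*

$$\sqrt T(\bar\phi-\phi^*)\xrightarrow{d}N(0,A\Lambda A^\top).$$

*In both parts, the left-hand side is bounded in probability uniformly over the models satisfying the stated conditions.*

With $\beta=0$, part (a) replaces the Lipschitz second derivatives of Vogt and Walsh by any Hölder exponent $s>1/2$. With $\beta>1/2$, part (b) requires only that $m_1,\dots,m_d$ be bounded and measurable. Their oracle result extends as follows.

**Corollary 1.** *Let (H1)–(H4) hold with $s>1/4$. Suppose that $p=1$ or that the model is exogenous up to lag $p$. Then $\sqrt T(\hat\phi-\phi^*)\to N(0,\Gamma_p^{-1}W\Gamma_p^{-1})$ in distribution, where $W=(\mathbb E\eta_t^2\varepsilon_{t-i}\varepsilon_{t-j})_{i,j\le p}$.*

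For inference we use subsampling (Politis & Romano, 1994). Cut the sample into disjoint consecutive batches of length $b=\lfloor\sqrt T\rfloor$. Let $\hat\phi^{(i)}$ be the estimator computed from batch $i$ alone.

**Corollary 2.** *Under the conditions of Theorem 2(a), the empirical distribution of the vectors $\sqrt b(\hat\phi^{(i)}-\hat\phi)$ converges weakly, in probability, to the limit law in that theorem. The same holds for $\bar\phi$ under the conditions of Theorem 2(b).*

Its quantiles thus give asymptotically exact confidence intervals for every coordinate with positive limit variance.

### 4.4 | Lower bounds

Let $c_k=\sum_{i=0}^{p-k}a_ia_{i+k}$ and define

$$V_0=\sigma^2\Gamma_p^{-1},\qquad V_1=\Big(\frac{\Gamma_p}{\sigma^2}-\frac{\phi^*\phi^{*\top}}{c_1^2+\dots+c_p^2}\Big)^{-1}.\tag{4}$$

The difference $V_1-V_0$ is positive semidefinite of rank one. For $p=1$, we have $V_0=1-\phi^{*2}$ and $V_1=(1-\phi^{*2})/\phi^{*2}$.

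Fix a law of $\{X_t\}$ such that the densities of $(X_0^1,X_k^1)$, $k\ge1$, are uniformly bounded. Fix also $\phi^*$ in the interior of $\Phi$ and $\sigma^2>0$. Let $\mathcal N_T$ be the set of models with this covariate law, any mean functions satisfying (H4), and Gaussian AR errors independent of $\{X_t\}$ whose parameters lie within $T^{-1/4}$ of $(\phi^*,\sigma^2)$. We assume $\mathcal N_T\subset\mathcal P(s,\beta)$ for large $T$. Let $\mathcal L\ge0$ be a bounded, continuous, symmetric loss with convex sublevel sets. Below, $\phi$ is the AR parameter of the model under which probabilities are computed, and infima run over all estimators.

**Theorem 3.** *Let $r_T=\inf_{\tilde\phi}\sup_{\mathcal N_T}\mathbb E\,\mathcal L(\sqrt T(\tilde\phi-\phi))$.*

*(a) If $s>1/4$, then $r_T\to\mathbb E\,\mathcal L(N(0,V_0))$, and $\hat\phi$ attains this limit.*

*(b) If $0<s<1/4$ and $2s+\beta>1/2$, then $r_T\to\mathbb E\,\mathcal L(N(0,V_1))$, and $\bar\phi$ attains this limit. The lower bound holds for all $s<1/4$ and all $\beta$.*

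*(c) Let $s<1/4$. Suppose that an estimator is within $o_p(T^{-1/2})$ of the oracle least squares estimator when the parameters are $(\phi^*,\sigma^2)$ and all mean functions vanish. Then it is not uniformly $\sqrt T$-consistent over $\mathcal N_T$.*

By part (c), no estimator with the oracle property, including that of Vogt and Walsh, can be uniformly $\sqrt T$-consistent below $s=1/4$. A second estimator is therefore necessary. The last theorem shows that the two conditions in Theorem 2(b) are sharp.

**Theorem 4.** *Let $C_0$ be sufficiently large, depending on $\Phi$ and $\rho$. Suppose that either*

*(a) $2s+\beta<1/2$ and $\mathcal Q=\mathcal P_0(s,\beta)$, or*

*(b) $s+\beta<1/2$, $p\ge2$ and $\mathcal Q=\mathcal P(s,\beta)$.*

*Then, for every $R>0$,*

$$\liminf_{T\to\infty}\ \inf_{\tilde\phi}\ \sup_{\mathcal Q}\ \mathbb P\big(\sqrt T|\tilde\phi-\phi|\ge R\big)\ge\tfrac12 .$$

## 5 | OPEN CASES

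We do not treat the boundary lines $s=1/4$, $s+\beta=1/2$ and $2s+\beta=1/2$. For $p=1$ with feedback, the region $s\le1/4$, $s+\beta\le1/2\le2s+\beta$ also remains open. The exact bound in Theorem 3 concerns Gaussian errors independent of the covariates; we do not claim efficiency under feedback or heteroskedasticity. Finally, the sample splitting in Section 3 is designed for the asymptotic theory and would have to be adapted for moderate sample sizes.

## APPENDIX A: AUXILIARY RESULTS

In Appendices A and B, $T$ is large and the constants $c,C>0$ are uniform over $\mathcal P(s,\beta)$. The symbol $\lesssim$ hides such a constant and a power of $\log T$. Note that $J/T$ tends to zero faster than every negative power of $\log T$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P_X)$.

We use the following consequences of (H1). Let $\chi_t$ be a function of $(X_u,\varepsilon_u)_{t-2p\le u\le t}$, and let $I\subset\{1,\dots,T\}$. Davydov's inequality (Doukhan, 1994, Section 1.2) gives, for fixed $q>2$,

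$$\operatorname{Var}\sum_{t\in I}\chi_t\le C_q|I|\max_t\|\chi_t\|_q^2 .\tag{A1}$$

Using Cauchy–Schwarz instead for lags up to $C\log T$ gives

$$\operatorname{Var}\sum_{t\in I}\chi_t\le C|I|\Big(\log T\,\max_t\mathbb E\chi_t^2+T^{-5}\max_t\|\chi_t\|_4^2\Big).\tag{A2}$$

A sum of $w$ centered variables from the mixing sequence, bounded in $L^\rho$, has fourth moment at most $Cw^2$ (Doukhan, 1994, Section 1.4). Finally, if $|W_i|\le1$ and $W_1,\dots,W_N$ depend on time intervals at least $g$ apart, then (Volkonskii & Rozanov, 1959)

$$\Big|\mathbb E\prod_iW_i-\prod_i\mathbb EW_i\Big|\le16N\alpha(g).\tag{A3}$$

Let $\mathcal V$ be the space of additive functions whose components are constant on cells, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. Define $\mathcal Af(x)=\mathbb E[K(x,X_t)f(X_t)]$ and $\mathcal B=\mathrm{Id}-\lambda\mathcal A$. The operator $\mathcal A$ is self-adjoint, has range in $\mathcal V$, and is bounded on $L^\infty$.

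**Lemma 1.** *On $\mathcal V$ we have $c\le\mathcal A\le C$, $\|f\|_\infty\le C\sqrt J\|f\|$ and $\|\mathcal B^lf\|_\infty\le Ce^{-c\lambda l}\|f\|_\infty$. Moreover, $\Pi$ has norm at most $C$ on $L^\infty$ and on $L^\rho$.*

*Proof.* Write $f=\bar f+\sum_jf_j$ with $\bar f$ constant and $\int_0^1f_j=0$. These terms are orthogonal under Lebesgue measure. So (H2) gives $|\bar f|+\sum_j\|f_j\|\le C\|f\|$, and hence $\|f\|_\infty\le C\sqrt J\|f\|$.

Let $P_j$ be conditional expectation given the cell of $X_t^j$. By (H2), $\langle f,\mathcal Af\rangle$ is comparable to $\sum_j\|P_jf\|^2\le d\|f\|^2$. Conversely,

$$\|f\|^2=\langle\bar f,P_1f\rangle+\sum_j\langle f_j,P_jf\rangle\le C\|f\|\Big(\sum_j\|P_jf\|^2\Big)^{1/2}.$$

This proves $c\le\mathcal A\le C$, so that $\|\mathcal B^lf\|\le(1-c\lambda)^l\|f\|$.

Put $\pi_j(x)=J\,\mathbb P(X_t^j\sim x_j)\in[1/C_0,C_0]$. By (H2), $J\,\mathbb E[f(X_t)1\{X_t^j\sim x_j\}]=\pi_jf_j+O(\|f\|)$ uniformly in $x$. The $j$th centered component of $\mathcal Bf$ is therefore $(1-\lambda\pi_j)f_j+\lambda\,O(\|f\|)$. Iterating,

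$$\|(\mathcal B^lf)_j\|_\infty\le(1-c\lambda)^l\|f_j\|_\infty+C\lambda l(1-c\lambda)^{l-1}\|f\|.$$

After decreasing $c$, this gives the bound on $\|\mathcal B^lf\|_\infty$. Since $\Pi g=\lambda\sum_{l\ge0}\mathcal B^l\mathcal Ag$, the projection is bounded on $L^\infty$. The Riesz–Thorin theorem gives the bound on $L^\rho$. ∎

Define

$$r=m-\Pi m,\qquad e_t=\varepsilon_t+r(X_t),\qquad G_k=\Pi\,\mathbb E[e_{t-k}\mid X_t=\cdot\,].$$

Then $\mathbb Ee_tf(X_t)=0$ for $f\in\mathcal V$. By Lemma 1, $\|r\|_\infty$, $\|G_k\|_\rho$ and $\mathbb E[e_t^2\mid X_t]$ are bounded by $C$.

**Lemma 2.** *The quantities $b_T(k)=\mathbb Ee_te_{t-k}-\gamma(k)$ satisfy the bounds in Theorem 1.*

*Proof.* Since $r$ is additive,

$$b_T(k)=\langle r,g_k+g_{-k}\rangle+\mathbb E\,r(X_t)r(X_{t-k}).$$

We have $g_0=0$, $\|r\|\le CJ^{-s}$ and $|\langle r,g_k\rangle|=|\langle r,g_k-\Pi g_k\rangle|\le CJ^{-s-\beta}$. It remains to bound the last term by $CJ^{-2s-\beta}$ when $k\ge1$ and $\beta>0$.

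Let $r_j=m_j-P_jm_j$. Then $|r_j|\le CJ^{-s}$, and $r_j$ has conditional mean zero on each cell. Approximate the density ratio in (H5) by a function that is constant on cells in the argument $X_t^j$. For $(l,k)\neq(j,0)$ and any function $f$ of $x_l$, this gives

$$|\mathbb E\,r_j(X_t^j)f(X_{t-k}^l)|\le CJ^{-s-\beta}\|f\| .\tag{A4}$$

Apply (A4) with $k=0$ to the components of an element of $\mathcal V$. The constant and the $j$th component are orthogonal to $r_j$, so $\|\Pi r_j\|\le CJ^{-s-\beta}$. Now insert $r=\sum_j(r_j-\Pi r_j)$ into $\mathbb E\,r(X_t)r(X_{t-k})$. Use (A4) with $f=r_l$ for the products $r_jr_l$, and Cauchy–Schwarz for the others. ∎

## APPENDIX B: PROOF OF THEOREMS 1 AND 2

### Reduction to independent stretches

Write $\tilde Y_t=m(X_t)+\varepsilon_t+\Delta_t$. The error $\Delta_t$ is a function of the calibration stretch in the segment of $t$. It is the sum of a deterministic term of order $T^{-0.28}$ and a mean of $\lceil T^{0.7}\rceil$ centered mixing variables. Put $\Delta_*=T^{-0.27}$. The fourth moment bound gives

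$$\mathbb P\big(\max_t|\Delta_t|>\Delta_*\big)\le CS\,T^{-1.4}\Delta_*^{-4}=O(T^{-0.04}).$$

Let $I=\bigcup_iI_i$ and

$$R=\hat\gamma(k)-\frac1{Mn}\sum_{t\in I}\big\{e_te_{t-k}-e_t(G_k+G_{-k})(X_t)\big\}.$$

We shall prove that

$$R=o_p(T^{-1/2})\quad\text{uniformly over }\mathcal P(s,\beta).\tag{B1}$$

Attach to each main stretch its $2p$ preceding time points. Let $\mathcal E$ be the event that all $|\Delta_t|\le\Delta_*$ and that $|\varepsilon_t|\le T$ on all main stretches. Then $\mathbb P(\mathcal E)\to1$ uniformly, and $1_{\mathcal E}$ is a product of indicators that each depend on one stretch.

By (2), $R^2$ is a polynomial of degree $O(L)$ in $\Delta_t$, $\varepsilon_t$, $m(X_t)$, $r(X_t)$, $G_{\pm k}(X_t)$ and the cell indicators. Its coefficients have absolute sum at most $T^{CL}$, and on $\mathcal E$ each variable is bounded by $T^C$. Let $\mathbb P^*$ be the law under which the $2S$ stretches keep their distributions but are independent. Applying (A3) to each monomial yields

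$$|\mathbb ER^21_{\mathcal E}-\mathbb E^*R^21_{\mathcal E}|\le T^{CL}e^{-c\sqrt T}=o(1/T).$$

It therefore suffices to prove $\mathbb ER^2=o(1/T)$ under $\mathbb P^*$, conditionally on calibration stretches with $\max_t|\Delta_t|\le\Delta_*$. We work under this law until (B1) is proved. The $\Delta_t$ are now deterministic, the folds are independent, and (A2) still holds within each fold.

### The backfitting estimators

For a sequence $w=(w_t)$, put $\mathcal S_iw=n^{-1}\sum_{t\in I_i}K(\cdot,X_t)w_t$. Then

$$\langle h,\mathcal S_iw\rangle=\frac1n\sum_{t\in I_i}(\mathcal Ah)(X_t)w_t.\tag{B2}$$

Let $\bar\Delta_i$ be the mean of $\Delta_t$ over $I_i$.

**Lemma 3.** *For a run of (2), $f_L-\Pi m=\mu+N+N'$, where*

$$\mu=-\mathcal B^L\Pi m+\lambda\sum_{u=1}^L\bar\Delta_{i_u}\mathcal B^{L-u}\mathcal A1,\qquad N=\lambda\sum_{u=1}^L\mathcal B^{L-u}\mathcal S_{i_u}e .$$

*We have $\|\mu\|_\infty\le C\Delta_*$ and $\sup_x\mathbb E(N+N')(x)^2\lesssim J/T$. For deterministic $h\in\mathcal V$,*

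$$\mathbb E\langle h,N\rangle^2\lesssim\|h\|^2/T,\qquad \mathbb E\langle h,N'\rangle^2\lesssim\|h\|^2J/T^2 .$$

*Proof.* Let $Z_l=f_l-\Pi m$ and $q_l=\sup_x\mathbb EZ_l(x)^2$. By (2),

$$Z_l=\mathcal BZ_{l-1}+\lambda\bar\Delta_{i_l}\mathcal A1+\lambda\mathcal S_{i_l}e+\lambda\xi_l,$$

where $\xi_l$ is $\mathcal S_{i_l}(\Delta-Z_{l-1}(X))$ minus its conditional mean given the earlier folds of the run. Both $\mathcal S_{i_l}e$ and $\xi_l$ are martingale differences. Thus $Z_l=\mu_l+N_l+N_l'$, where $\mu_l$ and $N_l$ are as stated with $l$ in place of $L$, and $N_l'=\lambda\sum_{u\le l}\mathcal B^{l-u}\xi_u$. By Lemma 1,

$$\|\mu_l\|_\infty\le C(e^{-c\lambda l}+\Delta_*).$$

Apply (A2) to (B2) conditionally on the earlier folds, and then take expectations. The $L^4$ term in (A2) is controlled by $\|f\|_\infty\le C\sqrt J\|f\|$. We obtain

$$\mathbb E\langle h,\mathcal S_ie\rangle^2\lesssim\frac{\|h\|^2}T,\qquad \mathbb E\langle h,\xi_u\rangle^2\lesssim\frac{\|h\|^2}T(\Delta_*^2+q_{u-1}).\tag{B3}$$

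This proves the bound for $N$. It also gives $\mathbb E\langle h,N_l+N_l'\rangle^2\lesssim\|h\|^2T^{-1}(1+\max_{u<l}q_u)$. Evaluation at a point $x$ is represented by some $h\in\mathcal V$ with $\|h\|^2\le CJ$. Hence

$$\sup_x\mathbb E(N_l+N_l')(x)^2\lesssim\frac JT\Big(1+\max_{u<l}q_u\Big).$$

It follows that $q_l\le C+o(1)\max_{u<l}q_u$, so the $q_l$ are bounded by induction. The last display then gives the pointwise bound, as well as $q_l\lesssim e^{-c\lambda l}+J/T$. Inserting this in (B3),

$$\mathbb E\langle h,N'\rangle^2\lesssim\frac{\|h\|^2}T\sum_{u=1}^Le^{-c\lambda(L-u)}\Big(e^{-c\lambda(u-1)}+\frac JT\Big).$$

Since $\lambda L\ge\log^2T$, the quantity $e^{-c\lambda L}$ decays faster than any power of $T$. The remaining claims follow. ∎

### Proof of (B1)

Fix a fold $i$. Put $Z_i^\pm=\hat m_i^\pm-\Pi m$, $u_t=\Delta_t-Z_i^+(X_t)$ and $v_t=\Delta_t-Z_i^-(X_t)$. The contribution of this fold to $\hat\gamma(k)$ exceeds $n^{-1}\sum_{t\in I_i}e_te_{t-k}$ by

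$$\frac1n\sum_{t\in I_i}(u_te_{t-k}+e_tv_{t-k}+u_tv_{t-k}).\tag{B4}$$

The fold, $Z_i^+$ and $Z_i^-$ are mutually independent. By Lemma 3, each summand has second moment $\lesssim J/T$. Applying (A2) conditionally on $Z_i^\pm$ shows that (B4) differs from its conditional mean by a term with second moment $\lesssim J/T^2$.

Since $\mathbb Ee_t=0$, the first two products in (B4) have conditional mean $-\langle Z_i^+,G_k\rangle-\langle Z_i^-,G_{-k}\rangle$.

For the third product, write $Z_i^\pm=\mu^\pm+\tilde N^\pm$ with $\tilde N=N+N'$ as in Lemma 3. Its averaged conditional mean has the form

$$O(\Delta_*^2)+\langle\tilde N^+,h\rangle+\langle\tilde N^-,h'\rangle .$$

Here $h\in\mathcal V$ is independent of $\tilde N^+$ and $\|h\|\le C\Delta_*+\|\tilde N^-\|$, while $h'\in\mathcal V$ is deterministic and $\|h'\|\le C\Delta_*$. By Lemma 3, the second moment of this expression is $\lesssim T^{-1.08}+J/T^2$.

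It remains to average the linear terms over $i$. For each $u$, the map $i\mapsto i\pm u$ permutes the folds, and $\lambda\sum_{u=1}^L\mathcal B^{L-u}=(\mathrm{Id}-\mathcal B^L)\mathcal A^{-1}$ on $\mathcal V$. Denoting averages over $i$ by bars, we get

$$\overline{Z^\pm}=-\mathcal B^L\Pi m+(\mathrm{Id}-\mathcal B^L)\big(\mathcal A^{-1}\overline{\mathcal Se}+\bar\Delta\big)+\overline{N'} .$$

Take the inner product with $G_{\pm k}$. The terms containing $\mathcal B^L$ are negligible. The term with $\overline{N'}$ has second moment $\lesssim J/T^2$. The constant $\bar\Delta$ drops out because $\langle G_{\pm k},1\rangle=\mathbb Ee_t=0$. By (B2), what remains is $(Mn)^{-1}\sum_{t\in I}G_{\pm k}(X_t)e_t$.

Altogether $\mathbb ER^2\lesssim T^{-1.08}+J/T^2$, and so $\mathbb ER^2=o(1/T)$. ∎

### Proof of Theorem 1

We return to the true law. The variables

$$\zeta_t^J=e_te_{t-k}-\mathbb Ee_te_{t-k}-e_t(G_k+G_{-k})(X_t)$$

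are centered and bounded in $L^{\rho/2}$. By (A1) and $Mn/T\to1$, their averages over $I$ and over $\{1,\dots,T\}$ differ by $o_p(T^{-1/2})$, uniformly. So (B1) gives

$$R_T(k)=\frac1T\sum_{t=1}^T(\zeta_t^J-\zeta_t(k))+o_p(T^{-1/2}).$$

Step functions approximate every $L^2$ function, so $\|r\|\to0$ and $\Pi g_k\to g_k$ in $L^2$. Since $\Pi g_k=\Pi\,\mathbb E[\varepsilon_{t-k}\mid X_t=\cdot\,]$, Lemma 1 and Fatou's lemma give $\|g_k\|_\rho\le C$. Also $\|G_k-g_k\|\le\|r\|+\|\Pi g_k-g_k\|$.

Thus $\zeta_t^J-\zeta_t(k)$ is uniformly bounded in $L^{\rho/2}$ and tends to zero in $L^1$. It therefore tends to zero in $L^q$ for $2<q<\rho/2$. This convergence does not involve $m_\theta$ or $m_0$, and it is uniform if $s>0$ and $g_{\pm k}=0$. Now (A1) and Lemma 2 complete the proof. ∎

### Proof of Theorem 2

For $i\ge1$, the function $\sum_ka_kg_{k-i}$ is the projection of $\mathbb E[\eta_{t+i}\mid X_t]=0$. Also $\sum_ka_k\gamma(i-k)=0$. Shifting time indices, we find

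$$\sum_{k=0}^pa_k\frac1T\sum_t\zeta_t(|i-k|)=\frac1T\sum_tU_{t,i}+O_p(T^{-1}).\tag{B5}$$

The sequence $\{U_t\}$ is centered, stationary, geometrically mixing and bounded in $L^{\rho/2}$. The central limit theorem for mixing sequences (Doukhan, 1994, Section 1.5) gives $T^{-1/2}\sum_tU_t\to N(0,\Lambda)$.

(a) Since $J=T^{1-o(1)}$, the assumptions make $b_T(0),\dots,b_T(p)$ of order $o(T^{-1/2})$. The Yule–Walker equations read

$$\sum_{j=1}^p\hat\gamma(i-j)(\hat\phi_j-\phi_j^*)=\sum_{k=0}^pa_k\hat\gamma(i-k),\qquad i=1,\dots,p.$$

The claim follows from Theorem 1 and (B5).

(b) Now $b_T(1),\dots,b_T(2p)$ are $o(T^{-1/2})$. The matrix $(\gamma(p+i-k))_{i,k\le p}$ is the transpose of $F^p\Gamma_p$, where $F$ is the companion matrix of the autoregression. It is invertible because $|\det F|=|\phi_p^*|\neq0$. Hence $(\check\phi,\check v)$ is $\sqrt T$-consistent for $(\phi^*,\gamma(0))$. Rows $p,\dots,2p$ of $D$ form an invertible matrix, so $A$ is well defined and $\hat A\to A$ in probability.

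Expanding the bilinear function $\Psi$ in (3) gives

$$\bar\phi-\phi^*=A\Psi(\phi^*,\gamma(0))+O_p(T^{-1}).$$

By Theorem 1 and (B5), $\Psi(\phi^*,\gamma(0))$ equals $T^{-1}\sum_tU_t+o_p(T^{-1/2})$ plus the last column of $D$ multiplied by $T^{-1}\sum_t\zeta_t(0)$. The matrix $A$ annihilates that column, and the claim follows.

The uniform statements follow from Theorem 1 and (A1), since all inverses are uniformly bounded by compactness of $\Phi$ and the bounds on $\sigma^2$. ∎

*Proof of Corollary 1.* If $p=1$, conditioning the AR equations at times $t$ and $t+1$ on $X_t$ gives $\mathbb E[\varepsilon_{t\pm1}\mid X_t]=0$, because $\phi^*\ne0$. In both cases, therefore, $U_{t,i}=\eta_t\varepsilon_{t-i}$ for $i\le p$. These are martingale differences, so $\Lambda_p=W$. ∎

*Proof of Corollary 2.* Each batch follows (1) with sample size $b$, a shifted periodic component and a trend with Lipschitz constant at most $C_0$. By the uniformity in Theorem 1, $\sqrt b(\hat\phi^{(i)}-\phi^*)$ converges to the limit law uniformly in $i$. By mixing, the batch average of a bounded function of these vectors has variance $O(b/T)$. Finally, $\sqrt b(\hat\phi-\phi^*)=o_p(1)$. The argument for $\bar\phi$ is the same. ∎

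## APPENDIX C: PROOF OF THEOREMS 3 AND 4

Throughout, $Q=\lceil T^{1+\nu}\rceil$ for a small fixed $\nu>0$. We write $\Sigma$ for the covariance matrix of the Gaussian error vector and $\Omega=\Sigma^{-1}$. The eigenvalues of both are uniformly bounded, and $\Omega_{tt'}=0$ for $|t-t'|>p$.

### Proof of Theorem 3

*Attainment.* In $\mathcal N_T$ we have $U_{t,i}=\eta_t\varepsilon_{t-i}$. Along any sequence of models in $\mathcal N_T$, the martingale central limit theorem gives $T^{-1/2}\sum_tU_t\to N(0,\sigma^2\Gamma_{2p})$. The expansions in the proof of Theorem 2 hold along such sequences by the last statement of Theorem 1. The limit variance of $\hat\phi$ is thus $V_0$.

Let $\phi_+=(\phi^{*\top},0,\dots,0)^\top\in\mathbb R^{2p}$. Block inversion of $D^\top\Gamma_{2p}^{-1}D$ shows that the limit variance of $\bar\phi$ is

$$\sigma^2\Big(\Gamma_p-\frac{\phi^*\phi^{*\top}}{\phi_+^\top\Gamma_{2p}^{-1}\phi_+}\Big)^{-1}.$$

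The variable $\sum_{l=0}^pa_l\eta_{u+l}$ has covariance $\sigma^21\{u=w\}$ with $\varepsilon_w$. With $c_{-k}=c_k$, it follows that $\sum_{|k|\le p}c_k\eta_{t-k}=\sum_{i,l}a_ia_l\eta_{t-i+l}$ has covariance vector $-\sigma^2\phi_+$ with $(\varepsilon_{t-1},\dots,\varepsilon_{t-2p})$. The same holds for $\sum_{k=1}^pc_k\eta_{t-k}$, which lies in the span of these errors. Its variance is therefore

$$\sigma^2\sum_{k=1}^pc_k^2=\sigma^4\phi_+^\top\Gamma_{2p}^{-1}\phi_+ .$$

So the limit variance equals $V_1$. In particular, $V_1$ is positive definite.

*A Gaussian family.* Consider Gaussian AR errors plus independent Gaussian white noise of variance $\tau$. The spectral density is proportional to $f=\sigma^2|a(z)|^{-2}+\tau$, where $a(z)=\sum_ia_iz^i$ and $z=e^{\mathrm i\omega}$. This family is locally asymptotically normal with information $\mathcal I=(4\pi)^{-1}\int\nabla\log f\,\nabla\log f^\top d\omega$ (Davies, 1973).

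This remains true around base points with $\tau\to0$. Indeed, for a shift $h/\sqrt T$ the log-likelihood ratio has the form $\frac12\sum_i\{\log(1+\mu_i)-\mu_iZ_i^2\}$ with independent standard normal $Z_i$. Here $\max_i|\mu_i|=O(T^{-1/2})$ and $\frac12\sum_i\mu_i^2\to h^\top\mathcal Ih$.

At $\tau=0$, the derivatives of $\log f$ in $\phi_i$, $\sigma^2$ and $\tau$ are $2\operatorname{Re}(z^i/a(z))$, $\sigma^{-2}$ and $\sigma^{-2}\sum_kc_kz^k$. After eliminating $\sigma^2$,

$$\mathcal I_{\phi\phi}=\Gamma_p/\sigma^2,\qquad \mathcal I_{\phi\tau}=-\phi^*/\sigma^2,\qquad \mathcal I_{\tau\tau}=\sigma^{-4}\sum_{k=1}^pc_k^2 .$$

The inverse efficient information for $\phi$ is therefore $V_0$ if $\tau=0$ is known and $V_1$ if $\tau$ is unknown. The local asymptotic minimax theorem (van der Vaart & Wellner, 1996, Theorem 3.11.5) bounds the limiting maximal risk below by the risk of the normal law with this covariance. With $\tau=0$, this proves (a).

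*Rough functions imitate white noise.* The device of imitating noise by a random mean is familiar from variance estimation (Wang et al., 2008); weights whose squares sum to one are also used by Aronow and Lopatto (2026). Let $(1+\nu)s<1/4$ and $0\le\tau\le2\log T/\sqrt T$. Put $\psi(x)=\cos(\pi x/2)1\{|x|\le1\}$, and draw the regression function

$$\sqrt\tau\sum_{j=0}^Q\xi_j\psi(Qx_1-j)$$

with independent standard normal $\xi_j$. Its mean is absorbed into $m_\theta$. Its Hölder norm of order $s$ is $O_p(Q^s\sqrt{\tau\log T})=o_p(1)$, so (H4) holds with probability tending to one.

Given the covariates, $Y\sim N(0,\Sigma+\tau C_X)$. The matrix $C_X$ is positive semidefinite and has unit diagonal, since $\sum_j\psi^2(Qx-j)=1$. Its entry $(t,t')$ vanishes if $|X_t^1-X_{t'}^1|>2/Q$. The expected Kullback–Leibler divergence from $N(0,\Sigma+\tau\,\mathrm{Id})$ is at most

$$C\tau^2\,\mathbb E\|C_X-\mathrm{Id}\|_F^2\le C\tau^2T^2/Q\to0 .$$

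Thus mixtures over $\mathcal N_T$ approximate the Gaussian family in total variation. Apply the minimax theorem around $\tau=\log T/\sqrt T$, where local shifts in both directions are available. This proves (b).

For (c), take $\tau=h/\sqrt T$. By Le Cam's third lemma, the normalized error of the estimator converges to a normal law with mean $hV_0\mathcal I_{\phi\tau}=-h\Gamma_p^{-1}\phi^*$. Since $\phi^*\neq0$ and $h>0$ is arbitrary, uniform tightness fails. ∎

### Proof of Theorem 4: common setup

We take $m_\theta=m_0=0$ and $d=1$. Further covariates can be added as independent uniform variables. Fix $\phi^*$ in the interior of $\Phi$. Choose $C_0$ so large that the Gaussian AR processes used below have $\alpha_\varepsilon(k)\le\frac12C_0e^{-2k/C_0}$ and satisfy the moment bounds with room to spare.

Divide $[0,1]$ into $Q$ equal cells. Let $j(x)$ be the cell of $x$, and let $u(x)=\pm1$ indicate its left or right half. Put $b(x)=\min\{1,Q\log T\cdot\operatorname{dist}(x,(2Q)^{-1}\mathbb Z)\}$. For $\xi\in[-1,1]^Q$, define

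$$\psi_\xi(x)=\xi_{j(x)}u(x)b(x).$$

This function is bounded by one, has integral zero, and is Lipschitz with constant $Q\log T$.

Let $\kappa=T^{-s'}$ and $\delta=T^{-\beta'}$, where $s'>s$ and $\beta'>\beta$ are specified below. Take $\nu$ with $(1+\nu)s<s'$ and $(1+\nu)\beta<\beta'$. Then $\kappa\psi_\xi$ has vanishing Hölder norm of order $s$. Likewise, $\delta\psi_\xi(x)$ and $\delta\psi_\xi(x)\psi_\xi(y)$ have vanishing Hölder norms of order $\beta$.

In both constructions, the cells $j_t=j(X_t)$ and the positions of the $X_t$ within their half cells are i.i.d. uniform. Call a time $t$ *irregular* if $b(X_t)<1$ or its cell is visited at another time. The expected number of irregular times is at most $4T/\log T+T^2/Q=o(T)$.

We construct paths of mixtures $P_\vartheta$ over $\mathcal Q$ whose end points have AR parameters $3R/\sqrt T$ apart. It suffices to make the total variation distance between the end points arbitrarily small. Suppose the score of the complete data, including the latent variables, is a sum of terms. Replace each term by its conditional expectation given some $\sigma$-field that contains the observations, and call the result $\tilde S_\vartheta$. The score of the observations is the conditional expectation of $\tilde S_\vartheta$ given the observations. Hence

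$$\mathrm{TV}(P_{\vartheta_0},P_{\vartheta_1})\le\frac12\int_{\vartheta_0}^{\vartheta_1}\mathbb E_\vartheta|\tilde S_\vartheta|\,d\vartheta .\tag{C1}$$

Each construction has a parameter $N$, fixed as $T\to\infty$. Constants in $O(\cdot)$ may depend on $N$, and all bounds are uniform in $\vartheta$. We write $V=\Omega\varepsilon$, so that $V\sim N(0,\Omega)$.

### Proof of Theorem 4(a)

Choose $2s'+\beta'=1/2$, so that $\kappa^2\delta=T^{-1/2}$. For $\vartheta\in[0,1]$, let the errors have parameter $\phi^*+\vartheta v/\sqrt T$ with $|v|=3R$. Choose their innovation variance so that $\gamma(0)=1$. The derivative of $\gamma(k)$ in $\vartheta$ is $T^{-1/2}\dot\gamma_\vartheta(k)$. Here $\dot\gamma_\vartheta$ converges in $\ell^2$ to a fixed sequence $\dot\gamma$ with $\dot\gamma(0)=0$.

*The models.* Cut each link $(t,t+1)$ of $\mathbb Z$ independently with probability $N^{-1/2}$. Break the resulting intervals of length greater than $N$ into single points. This partitions $\mathbb Z$ into blocks. Draw $\xi$ uniformly from $\{\pm1\}^Q$ and set $m=\kappa\psi_\xi$. Given $\xi$ and the blocks, generate the covariates independently across blocks $B$, and independently of the errors, with density

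$$w_B=1-\vartheta\delta\sum_{t<t'\in B}\dot\gamma(t'-t)\psi_\xi(x_t)\psi_\xi(x_{t'}).$$

For fixed $\xi$, the process $\{X_t\}$ is stationary with uniform marginals. Its pair densities are $1+O(\delta)\psi_\xi(x)\psi_\xi(y)$, with a coefficient not depending on $(x,y)$. It is $(2N+1)$-dependent. Replacing the $X_t$ with $|t|\le2N+2$ by fresh uniform variables changes its law by $O(\delta)$ in total variation and makes past and future independent. So all its mixing coefficients are $O(\delta)$. The joint mixing coefficients are at most the sum of those of $\{X_t\}$ and $\{\varepsilon_t\}$. For large $T$, the model therefore belongs to $\mathcal P_0(s,\beta)$.

*A good event.* Reveal the blocks, restricted to $\{1,\dots,T\}$. Form a bipartite multigraph in which time $t$ is an edge between its block and the cell $j_t$. The expected number of cycles is at most $\sum_{l\ge1}(TN/Q)^l\to0$. The probability that some component contains at least $l$ blocks is $O(T^lQ^{1-l})$, which tends to zero if $\nu(l-1)>1$. Thus, outside an event whose probability tends to zero and is free of $\vartheta$, the graph is a forest with components of bounded size. We work on this good event and identify a component $K$ with its set of times.

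Let $w_K=\prod_{B\subset K}w_B$, and let $\operatorname{Av}$ denote the uniform average over the signs $\xi_K$ of the cells of $K$. Each nonconstant term in the expansion of $w_K$ corresponds to a subforest in which the blocks have degree two. Such a subforest has a cell as a leaf, so the term averages to zero. Hence $\operatorname{Av}w_K=1$.

Consequently, on the good event the law of the blocks and covariates does not depend on $\vartheta$. Given these, the $\xi_K$ are independent with densities $w_K$. We apply (C1) conditionally.

*The score.* With a dot denoting the derivative in $\vartheta$, the complete score is

$$\frac1{2\sqrt T}\sum_{t,t'}\dot\gamma_\vartheta(t-t')(V_tV_{t'}-\Omega_{tt'})+\sum_K\frac{\dot w_K}{w_K}.$$

Condition the term for $K$ on the observations and the signs outside $K$. This gives $S_K=\operatorname{Av}[\dot w_KL_K]/\operatorname{Av}[w_KL_K]$, where

$$L_K=\exp\Big(\kappa\psi^\top\tilde V-\frac{\kappa^2}2\psi^\top\Omega_{KK}\psi\Big).$$

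Here $\psi=(\psi_\xi(X_t))_{t\in K}$ is evaluated at the signs being averaged. The vector $\tilde V=V_K+O(\kappa)$ is $V_K$ plus $\kappa\Omega_{KK}$ times the true value of $\psi$.

The function $\dot w_K$ is $O(\delta)$, is even in $\xi_K$, and has average zero. The terms of order zero and one in $\kappa$ therefore vanish, and

$$S_K=\frac{\kappa^2}2\sum_{t,t'\in K}\operatorname{Av}[\dot w_K\psi_t\psi_{t'}](V_tV_{t'}-\Omega_{tt'})+R_K,\qquad |R_K|\le C_N\kappa^3\delta\,e^{C_N|V_K|}.$$

The $R_K$ are centered functions of $(\xi_K,V_K)$. As $V$ is $p$-dependent, each is independent of all but boundedly many others. Thus $\operatorname{Var}\sum_KR_K=O(\kappa^2)\to0$.

The remaining terms add up to $(2\sqrt T)^{-1}\sum_{t,t'}E_{tt'}(V_tV_{t'}-\Omega_{tt'})$, where

$$E_{tt'}=\dot\gamma_\vartheta(t-t')+\delta^{-1}\operatorname{Av}[\dot w_K\psi_t\psi_{t'}]$$

if $t,t'$ lie in the same component $K$, and $E_{tt'}=\dot\gamma_\vartheta(t-t')$ otherwise. This quadratic form has variance $(2T)^{-1}\operatorname{tr}(E\Omega)^2\le C\|E\|_F^2/T$, with $C$ independent of $N$.

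If $K$ contains no irregular time, it is a single block and $\operatorname{Av}[\dot w_K\psi_t\psi_{t'}]=-\delta\dot\gamma(t-t')$. The other components contain $o(T)$ times in expectation. On the good event, the expectation of $\|E\|_F^2/T$ is therefore at most

$$2\sum_k\dot\gamma(k)^2\,\mathbb P(0\text{ and }k\text{ lie in different blocks})+o(1).$$

The sum tends to zero as $N\to\infty$, by dominated convergence. In view of (C1), this proves (a). ∎

### Proof of Theorem 4(b)

Choose $s'+\beta'=1/2$, so that $\kappa\delta=T^{-1/2}$, and let $\sigma^2=1$. Since $p\ge2$, there is $v$ with $|v|=3R$ and $v^\top\nabla_\phi\gamma(0)=0$ at $\phi^*$. Let $\dot\varepsilon_t$ be the derivative of $\varepsilon_t$ in the direction $v$, with the innovations held fixed. It is a linear function of $\varepsilon_{t-1},\varepsilon_{t-2},\dots$ and satisfies

$$\sum_{i=0}^pa_i\dot\varepsilon_{t-i}=\sum_{i=1}^pv_i\varepsilon_{t-i},\qquad \mathbb E\dot\varepsilon_t\varepsilon_t=0 .\tag{C2}$$

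Fix $\iota>0$. Truncate this linear function after $N\ge p$ terms and apply $x\mapsto N\tanh(x/N)$. For large $N$, the result $H_t$ satisfies $\|H_t-\dot\varepsilon_t\|_2\le\iota$ at $\phi^*$. Put

$$h_t=H_t-\upsilon(\phi)\tanh\Big(\sum_i\phi_i^*\varepsilon_{t-i}\Big),$$

where $\upsilon(\phi)$ is determined by $\mathbb E_\phi h_t\varepsilon_t=0$. As $\phi^*\ne0$, the function $\upsilon$ is well defined and smooth near $\phi^*$, and $|\upsilon(\phi^*)|\le C\iota$. The variable $h_t$ is an odd, bounded function of $\varepsilon_{t-1},\dots,\varepsilon_{t-N}$ with bounded gradient.

*The models.* For $\vartheta\in[0,\pi]$, let the errors have parameter $\phi_\vartheta=\phi^*+(1-\cos\vartheta)v/(2\sqrt T)$. Draw independent uniform phases $\omega_1,\dots,\omega_Q$, and set $m=\kappa\psi_{\cos(\omega+\vartheta)}$. Given the phases and the errors, draw the $X_t$ independently with densities $1+\delta h_t\psi_{\cos\omega}(x)$.

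For fixed $\omega$, $X_t$ is uniform because $\mathbb Eh_t=0$, and $\eta_t$ is independent of the past errors and of $X_t,X_{t-1},\dots$. Moreover,

$$\mathbb E[\varepsilon_{t-k}\mid X_t=x]=\delta\,\mathbb E[h_t\varepsilon_{t-k}]\,\psi_{\cos\omega}(x),$$

which vanishes for $k=0$. The pair densities are $1+\delta^2\,\mathbb E[h_th_{t-k}]\psi_{\cos\omega}(x)\psi_{\cos\omega}(y)$, and $\mathbb E[\varepsilon_t^2\mid X_t]\le2\gamma(0)$.

For $k\ge2N$ we have $\alpha(k)\le\alpha_\varepsilon(k-N)$. For smaller $k$, replacing $N$ covariates by fresh uniform variables shows that $\alpha(k)\le\alpha_\varepsilon(k)+O(\delta)$. For large $T$, the model therefore belongs to $\mathcal P(s,\beta)$.

*The score.* Reveal $\varepsilon_{1-N},\dots,\varepsilon_0$ and include them in the error vector. Condition on the cells and the positions within half cells. With probability tending to one, each cell is visited a bounded number of times, and its visits are more than $N$ apart. We work on this event.

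Put $z_t=u(X_t)b(X_t)$, and let $\varphi_\vartheta$ be the Gaussian density of the errors. The complete likelihood is proportional to

$$\varphi_\vartheta(\varepsilon)\prod_{t=1}^T(1+\delta h_tz_t\cos\omega_{j_t}),\qquad \varepsilon_t=Y_t-\kappa z_t\cos(\omega_{j_t}+\vartheta).$$

The parameter $\vartheta$ enters in three ways. Differentiating $\varphi_\vartheta$ gives

$$\frac{\sin\vartheta}{2\sqrt T}\sum_{t=1}^T\eta_t\sum_{i=1}^pv_i\varepsilon_{t-i}+O_{L^2}(T^{-1/2}).\tag{C3}$$

Differentiating $\upsilon(\phi_\vartheta)$ gives $T$ terms of size $O(\delta T^{-1/2})$. They are independent and centered given $(\varepsilon,\omega)$, so their sum is $O_{L^2}(\delta)$. Finally, there is one term for the phase shift in each occupied cell.

Consider such a cell, with set of visiting times $K$. Given the observations and the other phases, the density of its phase $w$ is proportional to $\mathsf A(\kappa\cos(w+\vartheta))F(w)$, where

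$$F(w)=\prod_{t\in K}(1+\delta h_tz_t\cos w).$$

The $h_t$ in this product do not depend on $w$, because the visits are more than $N$ apart. The function $\mathsf A(x)$ collects the other factors, evaluated at $\varepsilon_t=Y_t-xz_t$ for $t\in K$, and is normalized by $\mathsf A(0)=1$. For $|x|\le\kappa$,

$$(\log\mathsf A)'(x)=\sum_{t\in K}z_tV_t+O(\kappa+\delta).$$

The conditional expectation of the score term of this cell is

$$S_K=-\kappa\,\frac{\int_0^{2\pi}\sin(w+\vartheta)\,\mathsf A'(\kappa\cos(w+\vartheta))F(w)\,dw}{\int_0^{2\pi}\mathsf A(\kappa\cos(w+\vartheta))F(w)\,dw}.$$

By periodicity, $F$ may be replaced by $F-1=\delta\cos w\sum_{t\in K}z_th_t+O(\delta^2)$ in the numerator. The average of $\sin(w+\vartheta)\cos w$ is $\frac12\sin\vartheta$. Hence

$$S_K=-\frac{\sin\vartheta}{2\sqrt T}\Big(\sum_{t\in K}z_tV_t\Big)\Big(\sum_{t\in K}z_th_t\Big)+O\Big(\frac{\kappa+\delta}{\sqrt T}e^{C_N|V_K|}\Big).$$

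Define

$$R_K=S_K+\frac{\sin\vartheta}{2\sqrt T}\sum_{t\in K}V_th_t .$$

We have $\mathbb ES_K=0$, since $S_K$ is a conditional expectation of the score for shifting one phase. Also $\mathbb EV_th_t=0$, since $V_t=\sum_{i=0}^{\min(p,T-t)}a_i\eta_{t+i}$, where the $a_i$ now refer to $\phi_\vartheta$. Thus $R_K$ is centered. Its second moment is $O((\kappa+\delta)^2/T)$ if $K$ contains no irregular time, and $O(1/T)$ otherwise. Averaged over the cells and positions, $\sum_K\mathbb ER_K^2$ therefore tends to zero.

To control the correlations, generate the phases, and the extra randomness in the signs $u(X_t)$, from independent standard normal variables. Together with the errors, they form a Gaussian vector. Its covariance matrix $\Xi$ has bounded absolute row sums and smallest eigenvalue bounded away from zero. Each $R_K$ depends only on the coordinates attached to times within distance $N$ of $K$. So it involves boundedly many coordinates, and each coordinate enters boundedly many $R_K$.

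The maximal correlation of two jointly Gaussian vectors equals their largest canonical correlation (Kolmogorov & Rozanov, 1960). Hence $|\operatorname{Corr}(R_K,R_{K'})|\le C\sum|\Xi_{il}|$, the sum running over the coordinates $i$ of $R_K$ and $l$ of $R_{K'}$. These bounds have row sums $O(1)$. It follows that $\operatorname{Var}\sum_KR_K\le C_N\sum_K\mathbb ER_K^2$, so $\sum_KR_K$ is negligible in $L^2$.

Combining this with (C3) and the formula for $V_t$, we arrive at

$$\tilde S_\vartheta=\frac{\sin\vartheta}{2\sqrt T}\sum_{t=1}^T\eta_t\Big(\sum_{i=1}^pv_i\varepsilon_{t-i}-\sum_{i=0}^pa_ih_{t-i}\Big)+o_{L^2}(1).$$

By (C2) and continuity in $\phi$, the bracket has $L^2$ norm at most $C\iota+o(1)$, with $C$ independent of $N$. The summands are martingale differences, so $\mathbb E|\tilde S_\vartheta|\le C\iota+o(1)$. Since $\phi_\pi-\phi_0=v/\sqrt T$ and $\iota$ is arbitrary, (C1) proves (b). ∎
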